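\documentclass[orivec]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\tok}{\mathord{\,\wr\,}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dloc}{\mathit{dloc}}
\newcommand{\tail}{\mathit{tail}}
\spnewtheorem{observation}{Observation}{\itshape}{\rmfamily}

\title{Deconstructing a BPE Tokenization DFA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The byte pair encoding (BPE) tokenizations of a regular language are recognized by a deterministic finite automaton (DFA), which can be built from the dictionary of merge rules. In this paper, we ask what this automaton remembers about the dictionary. We first reverse the construction: a polynomial-time algorithm decides whether an arbitrary token DFA describes BPE tokenizations, and recovers a dictionary if it does. On tokenized text it runs in expected linear time. The problem becomes NP-complete if the dictionary is confined to a given token alphabet. We then give a complete set of laws relating the dictionaries that yield the same tokenizations. Over the set of all strings, removal of unused rules, commutation, and one associativity law suffice. Over the language of a DFA with degree of locality $\ell$, it suffices to rewrite $\max(3,4\ell-3)$ consecutive rules at a time, and this is optimal for every $\ell$.
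\end{abstract}

\section{Introduction}\label{sec:intro}

Most large language models read and write text that has been cut into tokens by byte pair encoding (BPE)~\cite{sennrich}. A BPE tokenizer is specified by a dictionary, an ordered list of rules which each join two adjacent tokens. Berglund, Martens and van der Merwe~\cite{dfa} show how to turn a dictionary and a regular language into a token DFA accepting the tokenizations of that language. Here we go in the opposite direction. Which token DFAs arise in this way, and how much of the dictionary do they determine?

For example, consider the dictionaries
\[
[\,i\tok n,\ in\tok g,\ n\tok g\,]\qquad\text{and}\qquad[\,n\tok g,\ i\tok n,\ i\tok ng\,].
\]
They disagree on the priority of the competing rules $i\tok n$ and $n\tok g$, and they build the token $ing$ from different parts. Still, they tokenize every string identically, so the automaton remembers neither the order of the rules nor the set of rules. Conversely, some well-behaved automata have no dictionary at all. Longest-match tokenization with the tokens $a$, $b$, $ab$ and $ba$ is context-invariant and local, the two structural properties established for BPE in~\cite{dfa}. However, it outputs both $ab\tok a$ and $ba\tok b$, so each of the rules $a\tok b$ and $b\tok a$ would have to precede the other.

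These questions arise whenever one has the output of a tokenizer without its rules, or wants to replace some other tokenizer by BPE without changing what a model sees. The difficulty is that the intermediate tokens, their decompositions and the priorities are all hidden. In Sections~\ref{sec:procedure} and~\ref{sec:correct} we show that none of them has to be guessed. If a dictionary exists, then \emph{every} list of rules which has not yet destroyed a required token boundary can be completed to one. Section~\ref{sec:complexity} derives the resulting time bounds, and shows that the problem is NP-complete when the intermediate tokens must come from a given set. In Section~\ref{sec:laws} we determine what the automaton forgets. Over the set of all strings, the identity displayed above accounts for all equivalences, apart from unused rules and the order of independent ones. Over other regular languages one more law is needed, and its length is governed by the \emph{degree of locality}, which~\cite{dfa} introduced to bound state complexity.

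The closest earlier results all take lists of rules as their input. Equivalence can be tested with the automata of~\cite{dfa}, and Nidh\"ogg~\cite{ripple} tests it in polynomial time without assuming that the dictionaries are proper. Jiang and Gong~\cite{incremental} remove unused rules, and give a method for making SentencePiece dictionaries proper. Zouhar et al.~\cite[Section~5]{zouhar} use permutations of non-conflicting merges to describe when two merge sequences induce the same \emph{bracketing}. A token DFA does not see the bracketing inside a token, and the example above shows that permutations then no longer suffice. To our knowledge, neither the recovery problem for arbitrary sets of tokenizations nor a complete system of laws for equality of tokenizations has been treated before.

\section{Notation and Basic Definitions}\label{sec:notation}

We largely follow the notation of~\cite{dfa}. Fix a finite \emph{base alphabet} $\Sigma$. A \emph{token} is a string in $\Sigma^+$, and a \emph{tokenization} is a sequence of tokens $\tau=u_1\tok\cdots\tok u_n$. We write $|\tau|=n$ and $\pi(\tau)=u_1\cdots u_n$. The \emph{boundaries} of $\tau$ are the positions $|u_1\cdots u_i|$ for $1\le i<n$. We say that $\tau$ \emph{refines} $\varphi$ if $\pi(\tau)=\pi(\varphi)$ and every boundary of $\varphi$ is a boundary of $\tau$. A \emph{factor} of $\tau$ is a sequence of consecutive tokens in it, and a \emph{block} is a maximal factor of equal tokens. By $\tail_u(\tau)$ we denote the largest $k\ge0$ such that $\tau$ ends in $k$ copies of the token $u$.

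For a set $X$ of tokenizations, $\Gamma_X$ is the set of tokens occurring in $X$, and $R_X$ is the set of pairs $x\tok y$ occurring as factors in $X$. We only consider sets $X$ with $\Gamma_X$ finite.

A \emph{token alphabet} is a finite set $\Gamma$ with $\Sigma\subseteq\Gamma\subset\Sigma^+$, in which each token outside $\Sigma$ is a concatenation of two members of $\Gamma$. A \emph{token DFA} is a DFA $B=(Q,\Gamma,q_0,\delta,F)$ over a token alphabet, so that $\lang(B)$ is a set of tokenizations. A \emph{string DFA} is a DFA over $\Sigma$. Transition functions may be partial, and tokens are written out in full in the input of an algorithm. For either kind of DFA $A$, the \emph{degree of locality} $\dloc(A,1)$ is the largest number of distinct states entered by transitions with one and the same label.

A \emph{rule} is a pair of tokens $u\tok v$, with \emph{operands} $u,v$ and \emph{product} $uv$. It is \emph{applied} to a tokenization by replacing the leftmost factor $u\tok v$ by $uv$ until no such factor is left. Since $uv\notin\{u,v\}$, a replacement never creates a new factor $u\tok v$, which gives the following description.

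\begin{observation}\label{obs:bridge}
Say that $u\tok v$ \emph{bridges} the pair of nonempty tokenizations $(\sigma,\sigma')$ if $\sigma'$ begins with $v$ and
\begin{itemize}
\item $u\ne v$ and $\tail_u(\sigma)$ is positive, or
\item $u=v$ and $\tail_u(\sigma)$ is odd.
\end{itemize}
Applying a rule to $\sigma\tok\sigma'$ removes the boundary between $\sigma$ and $\sigma'$ if and only if the rule bridges $(\sigma,\sigma')$.
\end{observation}

\begin{definition}
A \emph{dictionary} $D$ is a finite list of rules. It is \emph{proper} if every operand outside $\Sigma$ is the product of an earlier rule. The tokenization $\T^D(w)$ is obtained by splitting $w$ into symbols and applying the rules of $D$ in order. We put $\T^D(L)=\{\T^D(w)\mid w\in L\}$, and call $\tau$ \emph{$D$-correct} if $\tau=\T^D(\pi(\tau))$.
\end{definition}

This is the semantics of~\cite[Algorithm~1]{dfa}; in particular there is no pretokenization. We use $D,E,P,W$ for lists of rules and $r,s$ for rules, and write concatenations as $P\cdot W$ and $P\cdot r$.

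The facts in the rest of this section are known, see~\cite[Lemma~2, Corollaries~1 and~2]{formalizing} and also~\cite{dfa,incremental,vieira}. We include short proofs in the form that we need.

\begin{lemma}\label{lem:glue}
For a dictionary $D$ and $w_1,\ldots,w_n\in\Sigma^+$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\T^D(w_1\cdots w_n)$ refines $w_1\tok\cdots\tok w_n$;
\item[(b)] $\T^D(w_1\cdots w_n)=\T^D(w_1)\tok\cdots\tok\T^D(w_n)$;
\item[(c)] $\T^D(w_iw_{i+1})$ refines $w_i\tok w_{i+1}$ for all $1\le i<n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|D|$. All three statements hold for the empty dictionary, so let $D=P\cdot r$ with $r=u\tok v$. Rules only remove boundaries, and (b) implies (a), so if the statements fail for $P$ they fail for $D$. Assume that they hold for $P$, and let $\sigma_i=\T^P(w_i)$. Then (c) for $D$ says that $r$ bridges no pair $(\sigma_i,\sigma_{i+1})$.

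Apply $r$ to $\sigma_1\tok\cdots\tok\sigma_n$, and suppose that it bridges no $(\sigma_j,\sigma_{j+1})$ with $j<i$. We claim that it acts inside $\sigma_i$ as it does on $\sigma_i$ alone, and removes the boundary after $\sigma_i$ exactly if it bridges $(\sigma_i,\sigma_{i+1})$. For $u\ne v$ this is immediate. For $u=v$, induction on $j\le i$ shows that $\tail_u(\sigma_1\tok\cdots\tok\sigma_{j-1})$ is even whenever $\sigma_j$ begins with $u$. Hence the tokens before $\sigma_i$ do not affect the parities in Observation~\ref{obs:bridge}, and the claim follows. Thus (c) implies (b). If (c) fails, the claim for the first bridged pair shows that (a) fails. \qed
\end{proof}

\begin{corollary}\label{cor:local}
Every factor of a $D$-correct tokenization is $D$-correct. A tokenization with at least two tokens is $D$-correct if all its factors of length two are.
\end{corollary}

\begin{definition}
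Let $L\subseteq\Sigma^*$. A rule is \emph{active after $P$} if it occurs as a factor in $\T^P(L)$, and \emph{idle after $P$} otherwise. A rule in a dictionary is called active or idle if it is so after the rules preceding it. A dictionary is \emph{reduced} if all its rules are active.
\end{definition}

The language $L$ will be clear from context. The operands of an active rule are symbols or products of earlier active rules, so reduced dictionaries are proper.

\begin{lemma}\label{lem:fresh}
If $u\tok v$ is active after $P$, then $\T^P(uv)=u\tok v$, and the token $uv$ does not occur in $\T^P(L)$. The active rules of a dictionary have distinct products.
\end{lemma}
\begin{proof}
By Corollary~\ref{cor:local}, $u\tok v$ is $P$-correct, and an occurrence of $uv$ would give $\T^P(uv)=uv$. Once the rule has been applied, the string $uv$ is tokenized as one token, so by the first statement no later active rule has this product. \qed
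\end{proof}

\section{Recovery Procedure}\label{sec:procedure}

We now give a procedure that takes a set $X$ of tokenizations, typically the language of a token DFA, and finds a proper dictionary $D$ such that $X=\T^D(L)$ for some $L$, if there is one. Necessarily $L=\pi(X)$, and $L$ has this meaning throughout Sections~\ref{sec:procedure}--\ref{sec:complexity}. We do not assume that the DFA is context-invariant, or even that it gives each string only one tokenization.

\begin{definition}
A dictionary $P$ \emph{respects} $X$ if $\T^P(\pi(\varphi))$ refines $\varphi$ for all $\varphi\in X$. It \emph{realizes} $X$ if $\T^P(\pi(\varphi))=\varphi$ for all $\varphi\in X$. A rule $r$ is \emph{safe after $P$} if it is active after $P$ and $P\cdot r$ respects $X$.
\end{definition}

Every prefix of a dictionary that realizes $X$ respects $X$. We measure the work remaining after $P$ by
\[
\mu(P)=\sum_{t\in\Gamma_X}\bigl(|\T^P(t)|-1\bigr).
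\]
Although $X$ may be infinite, all these notions depend only on the finite sets $\Gamma_X$ and $R_X$.

\begin{lemma}\label{lem:safe}
Suppose that $P$ respects $X$, and let $r$ be a rule. Then:
\begin{enumerate}
\item for $\varphi\in X$, replacing each token $t$ of $\varphi$ by $\T^P(t)$ gives $\T^P(\pi(\varphi))$;
\item $P$ realizes $X$ if and only if $\mu(P)=0$;
\item $P\cdot r$ respects $X$ if and only if $r$ bridges no pair $(\T^P(x),\T^P(y))$ with $x\tok y\in R_X$; and
\item if $P\cdot r$ respects $X$, then $r$ is active after $P$ if and only if it is a factor of some $\T^P(t)$ with $t\in\Gamma_X$, and in that case $\mu(P\cdot r)<\mu(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (1) is the implication from (a) to (b) in Lemma~\ref{lem:glue}, and (2) follows from it. By the same lemma, $P\cdot r$ respects $X$ exactly if $\T^{P\cdot r}(xy)$ refines $x\tok y$ for all $x\tok y\in R_X$. As $\T^P(xy)=\T^P(x)\tok\T^P(y)$ for these pairs, Observation~\ref{obs:bridge} gives (3). For (4), apply (1) to both $P$ and $P\cdot r$: the rule changes an element of $\T^P(L)$ exactly if it changes some $\T^P(t)$. \qed
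\end{proof}

Algorithm~\ref{alg:recover} maintains $\sigma_t=\T^P(t)$ for every $t\in\Gamma_X$. By Lemma~\ref{lem:safe}, it appends arbitrary safe rules for as long as there are any. It never backtracks.

\begin{algorithm}[htb]
\caption{Recovering a Dictionary}\label{alg:recover}
\begin{algorithmic}[1]
\State \textbf{Input:} the sets $\Gamma_X$ and $R_X$ of a set $X$ of tokenizations
\State let $P=[\,]$, and let $\sigma_t$ be $t$ split into symbols, for each $t\in\Gamma_X$
\While{some rule is a factor of some $\sigma_t$ and bridges no $(\sigma_x,\sigma_y)$ with $x\tok y\in R_X$}
  \State choose any such rule $r$ \label{line:choose}
  \State append $r$ to $P$, and apply $r$ to every $\sigma_t$
\EndWhile
\State output $P$ if $|\sigma_t|=1$ for all $t\in\Gamma_X$, and reject otherwise
\end{algorithmic}
\end{algorithm}

\begin{example}\label{ex:run}
The set $X=\{abc,\ ab\tok cd\}$ is realized by $D=[c\tok d,\ a\tok b,\ ab\tok c]$. Initially $a\tok b$ and $c\tok d$ are safe, while $b\tok c$ bridges $(\sigma_{ab},\sigma_{cd})$. After $c\tok d$ has been chosen, $b\tok c$ is safe as well. Choosing it creates the token $bc$, which occurs neither in $X$ nor in $D$, and makes it impossible to build $abc$ the way $D$ does. The run nevertheless succeeds, for instance with $[c\tok d,\ b\tok c,\ a\tok b,\ a\tok bc]$.

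For $X=\{ab\tok a,\ ba\tok b\}$ from the introduction, the candidates are $a\tok b$ and $b\tok a$. The first bridges $(\sigma_{ba},\sigma_b)$ and the second $(\sigma_{ab},\sigma_a)$, so the algorithm rejects at once.
\end{example}

\section{Proof of Correctness}\label{sec:correct}

Any dictionary output by Algorithm~\ref{alg:recover} realizes $X$. What has to be shown is that an unfortunate choice in line~\ref{line:choose} cannot cause a rejection. The idea is to run a dictionary $D$ that realizes $X$ until it first removes a boundary that $P$ has kept. The responsible rule of $D$ may be of no use after $P$, since $P$ may have absorbed its operands into other tokens, but it shows where a safe rule can be found.

\begin{lemma}\label{lem:progress}
Suppose that some dictionary realizes $X$, and that $P$ respects $X$ without realizing it. Then some rule is safe after $P$.
\end{lemma}
\begin{proof}
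Let $D$ realize $X$, and put $Y=\T^P(L)$. The empty dictionary respects $Y$. The dictionary $D$ does not, since some $\T^P(w)$ with $w\in L$ has a boundary that $\T^D(w)$ lacks. Hence $D$ has a prefix $D'\cdot(u\tok v)$ which does not respect $Y$, while $D'$ does. In this proof, write $\rho_t=\T^{D'}(t)$ for $t\in\Gamma_Y$. By Lemma~\ref{lem:safe}(1), for each $w\in L$ we obtain $\T^{D'}(w)$ from $\T^P(w)$ by replacing every token $t$ by $\rho_t$.

Call a boundary of $\T^P(w)$ \emph{doomed} if $u\tok v$ removes it from $\T^{D'}(w)$. A doomed boundary is not a boundary of $\T^D(w)$, the tokenization of $w$ in $X$. It therefore suffices to find a rule in $R_Y$ which, applied to the elements of $Y$, removes only doomed boundaries.

Call $x\in\Gamma_Y$ \emph{critical}, with \emph{witness} $y$, if $x\tok y\in R_Y$ and $u\tok v$ bridges $(\rho_x,\rho_y)$. By Lemma~\ref{lem:safe}(3), applied to $Y$ and $D'$, there is a critical token. Call $x$ \emph{pure} if all tokens of $\rho_x$ equal $u$. There are three cases.

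\smallskip\noindent\emph{Case 1: $u\ne v$.} Let $x$ be critical with witness $y$. Then $\rho_x$ ends in $u$ and $\rho_y$ begins with $v$. So the boundary in every occurrence of $x\tok y$ in $Y$ is doomed, and $x\tok y$ is safe.

\smallskip\noindent\emph{Case 2: $u=v$, and some critical $x$ is not pure.} Let $y$ be a witness. As $x$ is not pure, $\tail_u(\tau\tok\rho_x)=\tail_u(\rho_x)$ for all $\tau$, and this number is odd. Again the boundary in every occurrence of $x\tok y$ is doomed, and $x\tok y$ is safe.

\smallskip\noindent\emph{Case 3: $u=v$, and all critical tokens are pure.} Let $H$ be the finite directed graph on the pure tokens with an edge from $t$ to $t'$ whenever $t\ne t'$ and $t\tok t'\in R_Y$. This graph is acyclic. Indeed, a cycle $t_1,\ldots,t_k,t_1$ has $k\ge2$, and by Corollary~\ref{cor:local} it makes both
\[
t_1\tok t_2\tok\cdots\tok t_k\qquad\text{and}\qquad t_2\tok\cdots\tok t_k\tok t_1
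\]
$P$-correct. These are different tokenizations of the same power of $u$, which is impossible. We can therefore choose a critical token $x$ that is not reachable in $H$ from any other critical token.

Consider a block of copies of $x$ in some $\T^P(w)$ with $w\in L$, and let $\tau$ be the part of $\T^{D'}(w)$ to the left of this block. We claim that $\tail_u(\tau)$ is even. Let $z_j\tok\cdots\tok z_1$, with $j\ge0$, be the longest sequence of pure tokens directly before the block. Let $z_{j+1}$ be the token before that sequence, if there is one. If $j\ge1$ then $z_1\ne x$, so each of $z_1,\ldots,z_j$ has a nonempty path to $x$ in $H$. These tokens differ from $x$ by acyclicity, and so they are not critical by the choice of $x$. The token $z_{j+1}$ is not pure, so it is not critical either. Each $z_i$ is followed by a pure token, which would be a witness if $\tail_u(\rho_{z_i})$ were odd. Thus all the numbers $\tail_u(\rho_{z_i})$ are even, and so is their sum $\tail_u(\tau)$.

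Since $x$ is pure and critical, $\rho_x$ consists of an odd number of copies of $u$. By the claim, the boundary after the $i$th copy of $x$ in a block is therefore doomed whenever $i$ is odd and the next token $y$ has $\rho_y$ beginning with $u$. If $x\tok x\in R_Y$, then the rule $x\tok x$ removes only boundaries of this kind, and is safe. Otherwise all blocks of $x$ have length one, and $x\tok y$ is safe for any witness $y$ of $x$. \qed
\end{proof}

\begin{theorem}\label{thm:extend}
Suppose that some dictionary realizes $X$. Then every dictionary that respects $X$ can be extended, by appending safe rules, to one that realizes $X$. Consequently, whatever choices are made in line~\ref{line:choose}, Algorithm~\ref{alg:recover} outputs a reduced (hence proper) dictionary realizing $X$ if $X$ is realized by any dictionary, and rejects otherwise.
\end{theorem}
\begin{proof}
Append safe rules for as long as possible. Each decreases $\mu$ by Lemma~\ref{lem:safe}(4), so the process stops, and by Lemma~\ref{lem:progress} the result realizes $X$. By Lemma~\ref{lem:safe}, Algorithm~\ref{alg:recover} carries out this process from the empty dictionary, terminates on every input, and outputs the result exactly when it realizes $X$. \qed
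\end{proof}

\begin{remark}
If line~\ref{line:choose} always takes the lexicographically least rule, the output depends only on $X$. Taking $X=\T^D(L)$ thus gives a canonical form for $D$ over $L$.
\end{remark}

\section{Complexity Bounds}\label{sec:complexity}

We assume that a table lookup takes constant time. With hashing the bounds below then hold in expectation, and with search trees they hold in the worst case up to a logarithmic factor. Let
\[
N=\sum_{t\in\Gamma_X}|t|\qquad\text{and}\qquad M=\sum_{x\tok y\in R_X}|xy|\le 2|\Gamma_X|N.
\]

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:recover} selects at most $N$ rules and can be implemented in time $\bigO(N+M)$. Hence one can find a proper dictionary realizing $X$, or establish that none exists,
\begin{enumerate}
\item in time $\bigO\bigl(|\Gamma|\,(|Q|+|\Gamma|\dloc(B,1)+N)\bigr)$, if $X=\lang(B)$ for a token DFA $B=(Q,\Gamma,q_0,\delta,F)$; and
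\item in time $\bigO(n)$, if $X$ is a list of nonempty tokenizations with $n$ symbols in total.
\end{enumerate}
\end{theorem}
\begin{proof}
The number of rules is at most $\mu([\,])\le N$. We use occurrence lists, as in Re-Pair~\cite{repair}. Tokens are represented by integers, and by Lemma~\ref{lem:fresh} each new product may be given a new integer. Each $\sigma_t$ is stored as a doubly linked list of its blocks, with their lengths. For a rule $u\tok v$ with $u\ne v$ we list the places where a block of $u$ is followed by a block of $v$, and for $u\tok u$ we list the blocks of $u$ of length at least two. Processing one list entry removes at least one boundary and changes a constant number of blocks and entries. So all rule applications together take time $\bigO(N)$.

For $x\tok y\in R_X$, at most one rule bridges $(\sigma_x,\sigma_y)$, and it is determined by the last block of $\sigma_x$ and the first block of $\sigma_y$. For each rule we count the pairs it bridges, and we maintain the set of rules with a nonempty list and count zero. These are the candidates for line~\ref{line:choose}. When a rule has changed $\sigma_t$, we update the counts for the pairs in $R_X$ that contain $t$. Since $\sigma_t$ changes fewer than $|t|$ times, this takes time $\bigO(M)$ in total.

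For (1), first remove the useless states of $B$, in time $\bigO(|Q||\Gamma|)$. Then $\Gamma_X$ is the set of remaining labels, and $x\tok y\in R_X$ exactly if some state is entered on $x$ and left on $y$. Each $x$ enters at most $\dloc(B,1)$ states, so $R_X$ is found in further time $\bigO(|\Gamma|^2\dloc(B,1))$. For (2), both sets are found in one pass using a trie of the tokens, and $N\le n$ and $M\le 2n$. \qed
\end{proof}

The input need not be given as an automaton or a list. The following corollary covers, among others, longest-match tokenizers, and SentencePiece tokenizers with improper dictionaries, whose outputs are closed under factors by~\cite[Lemma~2]{formalizing}. The latter are the subject of the conversion in~\cite{incremental}.

\begin{corollary}
Let $f$ map each string in $\Sigma^*$ to a tokenization of it over a given finite set $\Gamma$. Suppose that $f$ is given by a finite transducer, or that $f(\Sigma^*)$ is closed under factors and $f$ is given by an oracle. Then one can decide in polynomial time whether $f=\T^D$ for some proper $D$, and find such a $D$.
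\end{corollary}
\begin{proof}
We have $f=\T^D$ exactly if $D$ realizes $X=f(\Sigma^*)$. In the first case, erasing the input labels gives a nondeterministic automaton for $X$, from which $\Gamma_X$ and $R_X$ are obtained by reachability. In the second case, $t\in\Gamma_X$ exactly if $f(t)=t$, and $x\tok y\in R_X$ exactly if $f(xy)=x\tok y$. \qed
\end{proof}

\begin{remark}
The size of the output does not grow with the amount of text, so Algorithm~\ref{alg:recover} is an Occam algorithm in the sense of~\cite{occam}. Suppose that $m$ independent random strings, from any one distribution, are tokenized by an unknown dictionary whose tokens have total length $N_0$. The output is one of at most $(|\Sigma|+N_0)^{2N_0}$ proper dictionaries. By a union bound, the probability that it errs on more than a fraction $\eta$ of the distribution is at most $(|\Sigma|+N_0)^{2N_0}e^{-\eta m}$.
\end{remark}

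In Example~\ref{ex:run} the algorithm invented a token. This cannot happen if $L$ is closed under substrings, as $\Sigma^*$ is: the product $t$ of an active rule then lies in $L$ and is tokenized as one token, so $t\in\Gamma_X$. In general, however, the freedom to invent tokens is what makes the problem easy.

\begin{theorem}\label{thm:np}
Given a token DFA $B$ over $\Gamma$, it is NP-complete to decide whether $\lang(B)$ is realized by a proper dictionary with all its products in $\Gamma$. With $\Sigma$ part of the input, this holds even if $B$ has two states and all tokens have length at most $13$.
\end{theorem}
\begin{proof}
If there is such a dictionary, then deleting its idle rules gives a reduced one, which has at most $|\Gamma|$ rules by Lemma~\ref{lem:fresh}. It can be guessed, and checked rule by rule with Lemma~\ref{lem:safe}. So the problem is in NP.

For hardness we reduce from 3-SAT, with three distinct variables in each clause. Take symbols $a_i,b_i,c_i$ for each variable $i$, and a symbol $\#_j$ for each clause $j$. If clause $j$ has the variables $p$, $q$ and $k$, let
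\[
w_j=\#_j\,a_pb_pc_p\,\#_j\,a_qb_qc_q\,\#_j\,a_kb_kc_k\,\#_j .
\]
The \emph{seed} of a literal of variable $i$ in clause $j$ is $b_ic_i\#_j$ if the literal is positive, and $\#_ja_ib_i$ if it is negative. Let $\Gamma$ consist of all symbols, all strings $a_ib_i$ and $b_ic_i$, and all substrings of the $w_j$ that contain a seed. This is a token alphabet: a seed splits into $\#_j$ and a two-symbol token, and from a longer substring we can split off the first or last symbol while keeping a seed. Let $B$ have an initial and a final state, with one transition from the former to the latter on each $w_j$. A dictionary realizes $\lang(B)$ exactly if it turns every $w_j$ into one token.

Given a satisfying assignment, begin with the rule $b_i\tok c_i$ for each true variable and $a_i\tok b_i$ for each false one. In each $w_j$, the seed of a true literal now consists of two tokens. Add the rule joining them, and then rules joining the token that contains this seed with a neighbor, until $w_j$ is one token. Each of these products contains the chosen seed, which occurs once in $w_j$ and in no other clause string. So each product is in $\Gamma$, and each rule acts only where intended.

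Conversely, let $D$ be reduced, realize $\lang(B)$, and have its products in $\Gamma$. Make variable $i$ true if $b_i\tok c_i$ occurs in $D$ and is not preceded by $a_i\tok b_i$, and false otherwise. In the tokenization of $w_j$, consider the first replacement involving a symbol $\#_j$. Its other operand has length at most two, and its product is in $\Gamma$, so the product is a seed. Suppose that this seed is $b_ic_i\#_j$. Then $b_i\tok c_i$ was applied in $w_j$ earlier, while all symbols $\#_j$ were still separate tokens. Until then $a_i$ and $b_i$ were separate adjacent tokens too, so $a_i\tok b_i$ does not precede $b_i\tok c_i$, and variable $i$ is true. Symmetrically, if the seed is $\#_ja_ib_i$, then $a_i\tok b_i$ occurs in $D$ and is not preceded by $b_i\tok c_i$, so variable $i$ is false. In both cases clause $j$ is satisfied. \qed
\end{proof}

\section{Rewriting a Dictionary}\label{sec:laws}

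Different runs of Algorithm~\ref{alg:recover} give different dictionaries, and we now describe how they are related. Fix any language $L\subseteq\Sigma^*$, and write $D\equiv_L D'$ if $\T^D(L)=\T^{D'}(L)$. For regular $L$ this says that the token DFAs built in~\cite{dfa} from $D$ and $D'$ are equivalent.

\begin{definition}
A \emph{replacement of width $k$} turns $P\cdot W\cdot E$ into $P\cdot W'\cdot E$, where $|W|,|W'|\le k$ and $P\cdot W\equiv_L P\cdot W'$.
\end{definition}

A replacement is thus justified without looking at the later rules $E$, and it preserves $\equiv_L$. We shall need four kinds. The last one concerns tokens $x\ne y$ such that $x\tok y$ and $y\tok x$ are both active after $P$. An \emph{alternation} is then a tokenization $x\tok y\tok x\tok\cdots$ or $y\tok x\tok y\tok\cdots$ of length at least two that occurs as a factor in $\T^P(L)$. The boundaries inside such occurrences are called \emph{alternating}. The list $Z(x,y)$, to be applied after $P$, begins with $x\tok y$. As long as an alternating boundary survives, it continues with the lexicographically least pair of current tokens surrounding such a boundary.

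\begin{definition}\label{def:laws}
The following \emph{laws} $W\leftrightarrow W'$ may be used, in either direction, after a prefix $P$.
\begin{description}
\item[Idleness.] If $r$ is idle after $P$, then $[r]\leftrightarrow[\,]$.
\item[Commutation.] If the distinct rules $u\tok v$ and $u'\tok v'$ are active after $P$, with $v\ne u'$ and $v'\ne u$, then
\[ [u\tok v,\ u'\tok v']\leftrightarrow[u'\tok v',\ u\tok v]. \]
\item[Associativity.] If $x\tok y$ and $y\tok z$ are active after $P$, with $x\ne z$, then
\[ [x\tok y,\ xy\tok z,\ y\tok z]\leftrightarrow[y\tok z,\ x\tok y,\ x\tok yz]. \]
\item[Fusion.] If $x\tok y$ and $y\tok x$ are active after $P$, with $x\ne y$, and there are finitely many alternations, then
\[ Z(x,y)\leftrightarrow Z(y,x). \]
\end{description}
\end{definition}

\begin{example}
Associativity allows $x=y$ or $y=z$. For instance, $[a\tok a,\ aa\tok b,\ a\tok b]$ and $[a\tok b,\ a\tok a,\ a\tok ab]$ agree on all strings. For $L=\{aba\}$, fusion relates $[a\tok b,\ ab\tok a]$ to $[b\tok a,\ a\tok ba]$.
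\end{example}

The next lemma shows that the laws are replacements. It also identifies the effect of their two sides, which is what the completeness proof uses.

\begin{lemma}\label{lem:diamond}
Let $W\leftrightarrow W'$ be an instance of commutation, associativity or fusion after $P$, and let $r$ and $s$ be the first rules of $W$ and $W'$. For $w\in L$, both $W$ and $W'$ remove from $\T^P(w)$ exactly those boundaries that are removed by $r$ alone or by $s$ alone. In the case of fusion, $|W|$ and $|W'|$ are at most the number of alternations.
\end{lemma}
\begin{proof}
For commutation, no occurrence of $r$ overlaps an occurrence of $s$. By Lemma~\ref{lem:fresh}, neither product is an operand of the other rule. So neither rule creates or destroys an occurrence of the other.

For associativity, $x\tok y$, $y\tok z$ and $x\tok y\tok z$ are distinct tokenizations, and they are $P$-correct by Corollary~\ref{cor:local}. Hence $xy$, $yz$ and $xyz$ are distinct strings, and none of them occurs as a token in $\T^P(L)$. The rules $xy\tok z$ and $x\tok yz$ thus apply only to tokens $xy$ and $yz$ made within $W$ or $W'$. Applying the three rules in turn, we find that both sides have the following effect.
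\begin{itemize}
\item If $x$, $y$ and $z$ are distinct, each factor $x\tok y\tok z$ becomes $xyz$, and the other factors $x\tok y$ and $y\tok z$ become $xy$ and $yz$.
\item If $x=y$, a block of $k$ copies of $y$ together with a following $z$ becomes $yy\tok\cdots\tok yy\tok yz$ for odd $k$, and $yy\tok\cdots\tok yy\tok yyz$ for even $k$. All other blocks of $y$ are paired from the left.
\item If $y=z$, a block of $k$ copies of $y$ together with a preceding $x$ becomes $xy$ for $k=1$. For $k\ge2$ it becomes $xyy$, followed by the other $k-2$ copies paired from the left. All other blocks of $y$ are paired from the left.
\end{itemize}
Nothing else changes. In each case the boundaries removed are those removed by $x\tok y$ alone together with those removed by $y\tok z$ alone.

For fusion, the boundaries removed by $r$ alone or $s$ alone are the alternating ones. Consider any stage in the construction of $Z(x,y)$. The current tokenization of $w$ is refined by $\T^P(w)$, so by Lemma~\ref{lem:glue} we recover $\T^P(w)$ by replacing each current token $t$ by $\T^P(t)$. Whether a boundary between current tokens $t$ and $t'$ is alternating therefore depends only on $t$ and $t'$. It follows that every rule of $Z(x,y)$ removes only alternating boundaries, and so its product is $\pi(\tau)$ for some alternation $\tau$. The rules are active, so their products are distinct by Lemma~\ref{lem:fresh}. Thus the construction ends within the stated number of rules, and by definition no alternating boundary is then left. The same argument applies to $Z(y,x)$. \qed
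\end{proof}

The induction in the following proof is the one familiar from Newman's lemma~\cite{newman} and from Matsumoto's theorem on reduced words in Coxeter groups~\cite{matsumoto}. Theorem~\ref{thm:extend} takes the place of the exchange property.

\begin{theorem}\label{thm:complete}
Let $L\subseteq\Sigma^*$, and let $D$ and $D'$ be proper dictionaries. Then $D\equiv_L D'$ if and only if $D$ can be turned into $D'$ by the laws of Definition~\ref{def:laws}, passing through proper dictionaries only.
\end{theorem}
\begin{proof}
Call two dictionaries \emph{connected} if they are related in this way. Connected dictionaries are equivalent by Lemma~\ref{lem:diamond}.

For the converse, first note that deleting the last idle rule of a proper dictionary leaves it proper. Indeed, the later rules are active, so their operands are symbols or products of earlier active rules. Repeating this connects every proper dictionary to its \emph{reduction}, the list of its active rules.

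Let $X=\T^D(L)$. We prove by induction on $\mu(P)$ that, for every reduced $P$ respecting $X$, any two reduced dictionaries $D_1$ and $D_2$ that realize $X$ and begin with $P$ are connected. The case $P=[\,]$, applied to the reductions of $D$ and $D'$, gives the theorem.

If $\mu(P)=0$, then no rule is safe after $P$, so $D_1=P=D_2$. Otherwise $D_1$ begins with $P\cdot r$ and $D_2$ with $P\cdot s$, for rules $r$ and $s$ that are safe after $P$. Both $\mu(P\cdot r)$ and $\mu(P\cdot s)$ are less than $\mu(P)$, so we are done if $r=s$. Let $r=u\tok v$ and $s=u'\tok v'$ be distinct. Then there is a law $W\leftrightarrow W'$ after $P$ in which $W$ begins with $r$ and $W'$ with $s$:
\begin{itemize}
\item If neither $v=u'$ nor $v'=u$ holds, it is commutation.
\item If exactly one of these holds, it is associativity, in the appropriate direction.
\item If both hold, then $s=v\tok u$ and $u\ne v$. As $r$ and $s$ are safe, no alternating boundary survives in $X$. Every alternation thus lies within a token of the finite set $\Gamma_X$, and fusion applies.
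\end{itemize}

By Lemma~\ref{lem:diamond}, $W$ removes only boundaries that one of the safe rules $r$ and $s$ removes, so $P\cdot W$ respects $X$. By Theorem~\ref{thm:extend} there is a list $E$ of successively safe rules such that $P\cdot W\cdot E$ realizes $X$. Then $P\cdot W'\cdot E$ realizes $X$ too. Both are proper, since every operand outside $\Sigma$ either belongs to an active rule, or occurs in $\T^P(L)$, or is the product of an earlier rule of $W$ or $W'$, respectively. So they are connected by one use of the law.

The reduction of $P\cdot W\cdot E$ begins with $P\cdot r$, and is connected to $D_1$ by the induction hypothesis. Likewise, the reduction of $P\cdot W'\cdot E$ begins with $P\cdot s$ and is connected to $D_2$. Hence $D_1$ and $D_2$ are connected. \qed
\end{proof}

The first three laws have width at most three, while the width of fusion depends on $L$. For regular $L$ it is bounded in terms of the degree of locality alone, regardless of the number of states and of the dictionaries involved.

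\begin{lemma}\label{lem:alternations}
Let $L=\lang(A)$ for a string DFA $A$ with $\dloc(A,1)\le\ell$, where $\ell\ge1$. In every instance of fusion there are at most $4\ell-3$ alternations. In particular, fusion never applies if $\ell=1$.
\end{lemma}
\begin{proof}
Consider an instance with prefix $P$ and tokens $x$ and $y$. Form a directed graph $G$ whose nodes are the pairs $(q,t)$ with $t\in\{x,y\}$ such that, for some $\tau\tok t\tok\tau'\in\T^P(L)$, the string $\pi(\tau)t$ takes $A$ from its initial state to $q$. There is an edge from $(q,t)$ to $(q',t')$ if $t\ne t'$ and the string $t'$ takes $A$ from $q$ to $q'$. For a node $(q,t)$, the state $q$ is entered on the last symbol of $t$. So $G$ has at most $2\ell$ nodes.

Suppose that $G$ has a cycle. It contains a node $(q,x)$, and $(yx)^j$ takes $q$ to $q$ for some $j\ge1$. Let $\tau\tok x\tok\tau'$ be as in the definition of that node. Inserting any multiple of $j$ copies of $y\tok x$ before $\tau'$ gives a tokenization of a string in $L$, which is $P$-correct by Corollary~\ref{cor:local}. There would then be infinitely many alternations, so $G$ is acyclic.

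An alternation of length $k$ yields a path in $G$ with $k$ nodes, so $k\le2\ell$. There are at most two alternations of each length $2\le k<2\ell$. There is at most one of length $2\ell$, because an acyclic graph has at most one path through all its nodes. The total is at most $2(2\ell-2)+1=4\ell-3$. Finally, fusion requires the two alternations $x\tok y$ and $y\tok x$, which is impossible for $\ell=1$. \qed
\end{proof}

\begin{theorem}\label{thm:width}
Let $L=\lang(A)$ for a string DFA $A$ with $\dloc(A,1)\le\ell$, where $\ell\ge1$. Any proper dictionaries with $D\equiv_L D'$ are related by a sequence of replacements of width $\max(3,4\ell-3)$. For every $\ell$ there are $A$, $D$ and $D'$ for which no smaller width suffices.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:complete} and Lemmas~\ref{lem:diamond} and~\ref{lem:alternations}.

For the lower bound, call the first active rule of a dictionary its \emph{leading rule}. Its operands are symbols. If $D$ and $D'$ have different leading rules, then any sequence of replacements relating them has a step from some $P\cdot W\cdot E$ to $P\cdot W'\cdot E$ that changes the leading rule, say from $r$ to $s$. All rules of $P$ are then idle. Since $P\cdot W\equiv_L P\cdot W'$, either both of $W$ and $W'$ contain an active rule or neither does, and in the latter case the leading rule would not change. So $r$ lies in $W$ and $s$ in $W'$. Hence $P\cdot W$ removes, from every string in $L$, all the boundaries that $r$ alone or $s$ alone would remove.

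For $\ell=1$, let $A$ be the one-state DFA for $\{a,b,c\}^*$, and let
\[
D=[a\tok b,\ ab\tok c,\ b\tok c],\qquad D'=[b\tok c,\ a\tok b,\ a\tok bc].
\]
The only two-symbol strings that $D$ turns into one token are $ab$ and $bc$, so $\{r,s\}=\{a\tok b,\ b\tok c\}$. Then $W$ must produce $ab$, $bc$ and $abc$, and $|W|\ge3$.

For $\ell\ge2$, let $A$ have the states $0,\ldots,2\ell$, all final, with $0$ initial. Let $\delta(i,a)=i+1$ for even $i<2\ell$, let $\delta(i,b)=i+1$ for odd $i$, and let $\delta(0,b)=2$. Then $\dloc(A,1)=\ell$, and $L$ is the set of substrings of $(ab)^\ell$. Let $D=Z(a,b)$ and $D'=Z(b,a)$, after the empty prefix. These are reduced, and they are equivalent by Lemma~\ref{lem:diamond}. The only possible leading rules are $a\tok b$ and $b\tok a$, so $P\cdot W$ removes every boundary from every string in $L$. Each of the $4\ell-3$ strings in $L$ of length at least two is therefore the product of a rule in $W$, and $|W|\ge4\ell-3$. \qed
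\end{proof}

For $L=\Sigma^*$, equivalence means that two dictionaries define the same tokenizer, and the result takes its simplest form.

\begin{corollary}\label{cor:universal}
Let $D$ and $D'$ be reduced over $\Sigma^*$. Then $\T^D=\T^{D'}$ if and only if $D$ can be turned into $D'$ by commutation and associativity alone.
\end{corollary}
\begin{proof}
The one-state DFA for $\Sigma^*$ has degree of locality one, so fusion never applies. In an instance of commutation, both rules are active on both sides. In an instance of associativity, each side turns the strings $xy$, $yz$ and $xyz$ into three new tokens, so all its rules are active. The dictionaries $P\cdot W\cdot E$ and $P\cdot W'\cdot E$ in the proof of Theorem~\ref{thm:complete} are therefore already reduced, and idleness is never used. \qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have shown that the construction of a BPE tokenization DFA can be reversed in polynomial time, because no safe rule ever has to be taken back, and that prescribing the available tokens makes the problem NP-complete. The automaton determines its dictionary exactly up to four laws, of which three suffice over $\Sigma^*$. The degree of locality gives a tight bound on how many consecutive rules must be rewritten at once.

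Several questions remain. Theorem~\ref{thm:width} bounds the width of the replacements, but our proof gives no polynomial bound on their number, even in the setting of Corollary~\ref{cor:universal}. The reduction in Theorem~\ref{thm:np} uses a growing base alphabet, and it would be useful to know the complexity for bytes. Finally, Lemma~\ref{lem:progress} relies on the rules being applied in one pass each. It therefore leaves open the complexity of deciding whether a token DFA is realized by an improper dictionary under the SentencePiece semantics.

\end{document}
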